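# The length of the efficient path of a class of bicriteria generalized fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization over a polytope of a linear criterion and of a ratio $(c^Tx+c_0)^\alpha/(d^Tx+d_0)^\beta$ of powers of positive affine functions, with $p=\beta/\alpha>1$. The number $N(p)$ of segments needed to generate the efficient frontier is compared with the largest size $L$ of a shadow or planar section of the three-dimensional image of the problem. The number $L$ bounds the frontiers of the linear bicriteria problems built on the same data. We prove that the worst case of $N(p)$ is $2^{\Theta(L)}$. For every $p>1$ there are problems with real data and $O(k)$ variables for which $L=O(k)$ and $N(p)\ge 2^k-1$, while two segments suffice for every exponent outside a prescribed neighbourhood of $p$. In contrast, the mean of $N$ over a fixed interval of exponents is $O(L)$ whenever the two affine functions vary by bounded factors. Over an $n$-dimensional box, the maximum of $N(p)$ is exactly $n(3n-1)/2$.

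**Keywords** Bicriteria programming · Generalized fractional programming · Parametric linear programming · Shadows of polytopes

**Mathematics Subject Classification (2020)** 90C29 · 90C31 · 90C32 · 52B10

## 1 Introduction

Bicriteria fractional programs are often solved by following a path of efficient points, one segment at a time (see [6] for the linear fractional case). Cambini, Carosi and Martein [4] gave such a method for a linear criterion $a^Tx$ paired with a ratio of powers of affine functions, with exponents $0<\alpha<\beta$. In their computational test the size of the path changes little with $p=\beta/\alpha$. On the smallest instances, the average number of its vertices goes from 8.94 at $p=6/5$ to 7.13 at $p=6$. For the worst case, they refer to the behaviour of the simplex method.

Exponentially long paths already occur with two linear criteria [1, 3, 12], so a long path does not by itself show what the fractional criterion costs. We therefore ask: *how much longer can the efficient path be than the paths of the linear problems built on the same data, and how does this depend on the exponent?*

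Let $Y$ be the image of the feasible polytope under $x\mapsto(c^Tx+c_0,\,d^Tx+d_0,\,a^Tx)$, where the first two coordinates are assumed positive. Let $L$ be the largest number of vertices of a shadow or planar section of $Y$. A bicriteria problem whose criteria are linear in these three coordinates has a frontier with at most $L$ segments, even if one affine equation in these coordinates is added. Let $N(p)$ be the number of segments of the efficient path of the fractional problem. We obtain three answers.

- **For a given exponent, the gap can be exponential.** We always have $N(p)\le 10\cdot32^L$. For every $p>1$ there are problems with at most $9k+3$ variables, $L\le 90k$ and $N(p)\ge2^k-1$. Their path has at most two segments once the exponent leaves a prescribed neighbourhood of $p$. No bound is claimed on the encoding length of their data.
- **On average over the exponent, the gap is small.** The logarithmic mean of $N$ over $[p_1,p_2]\subset(1,\infty)$ is at most $L(1+3\ln K/\ln(p_2/p_1))$. Here $K$ is the product of the factors by which the two affine functions vary.
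- **For boxes, the worst case is exact.** The maximum of $N(p)$ over an $n$-dimensional box is $n(3n-1)/2$, against $n$ for linear criteria. We also find the order of the largest possible mean. Boxes are the feasible regions of all the examples in [4].

The closest earlier results concern shadows and sections separately. Over three-dimensional polytopes with $m$ vertices, the least possible size of the largest section is of order $\log m/\log\log m$ (Chazelle, Edelsbrunner and Guibas [5]). The same holds for shadows, which answers Moser's shadow problem [5, 9]. Our results show that the two optima cannot be reached together: the joint problem has order $\log m$. Moreover, this order is attained by projections of polytopes with only $O(\log m)$ facets. The lower bound is a reduction to a stabbing problem for rectangles, whose order of growth is known [14]. The construction combines nested local modifications, in the spirit of [5, 9], with the reflection technique of [2, 7].

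Bounds for low-rank nonlinear objectives are commonly obtained by counting all the vertices of a projection [8]. In the box case, this kind of count gives $O(n^2)$ (see [11]). Planar sections of zonotopes can have quadratic size [13], and recursive worst-case paths are known for the Lasso [10]. We show that a single efficient path can run through every edge and facet allowed by the count.

Section 2 contains a bound for general three-dimensional polytopes. Section 3 states the problem and proves the upper bounds. The exponential examples are built in Section 4, and boxes are treated in Section 5.

## 2 Preliminary results for a general three-dimensional polytope

We write $\operatorname{ri}$ for the relative interior. The normal cone of a face consists of the vectors $\zeta$ such that $\zeta^Tz$ is maximized at every point of that face.

**Definition 1** Let $Z\subset\mathbb R^3$ be a polytope. A *shadow* of $Z$ is its image under a linear map onto $\mathbb R^2$, and a *section* is its intersection with a plane. The largest numbers of vertices of a shadow and of a section are denoted by $\operatorname{sh}(Z)$ and $\operatorname{sec}(Z)$. We put $L(Z)=\max\{\operatorname{sh}(Z),\operatorname{sec}(Z)\}$.

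For $h_1=h_2$, the next lemma is, up to constants, the planar case of a theorem of Tóth [14]. We prove the form needed here by means of a classical inequality of Stechkin, whose short proof is included.

**Lemma 1** *Let a rectangle be tiled by $m$ axis-parallel rectangles. Assume that, with finitely many exceptions, each vertical line meets at most $h_1$ tiles and each horizontal line at most $h_2$. Then $m\le3\cdot32^{\sqrt{h_1h_2}}$.*

*Proof* Choose an interior point in each tile. Take the abscissae distinct and the ordinates distinct, avoiding the exceptional lines and the lines that contain sides of tiles. These coordinates define an $m\times m$ grid.

If tile $j$ meets $r_j$ vertical and $r_j'$ horizontal grid lines, put $s_j=r_j\sqrt{h_2/h_1}+r'_j\sqrt{h_1/h_2}$. The tile contains at most $s_j^2/4$ grid points, and $\sum_js_j\le2m\sqrt{h_1h_2}$. Number the tiles so that $s_1\ge\dots\ge s_m$.

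Fix $i$. Shrink the first $i-1$ tiles slightly into general position, without losing grid points. Prolong their vertical sides until they hit another of these tiles or the boundary. This cuts their complement into at most $3i$ rectangles: in a sweep from the left, each left side starts two rectangles and each right side starts one.

These rectangles contain $m-i+1$ chosen points, and a rectangle with $t$ chosen points contains at least $t^2$ grid points. By the Cauchy–Schwarz inequality, $\sum_{j\ge i}s_j^2/4\ge(m-i+1)^2/(3i)$. Hence

$$\Phi(s):=\sum_{i=1}^m\Big(\frac1i\sum_{j\ge i}s_j^2\Big)^{1/2}\ge\frac2{\sqrt3}\sum_{i=1}^m\frac{m-i+1}{i}\ge\frac{2m}{\sqrt3}(\ln m-1).$$

The function $\Phi$ is a norm, and its value at the vector with $l$ ones followed by zeros is at most $2l$. Since $s$ is a nonnegative combination of such vectors, $\Phi(s)\le2\sum_js_j$. Thus $\ln m\le1+2\sqrt3\sqrt{h_1h_2}$, and $2\sqrt3<\ln32$. ∎

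**Theorem 1** *A three-dimensional polytope $Z$ has at most $6\cdot32^{\sqrt{\operatorname{sh}(Z)\operatorname{sec}(Z)}}$ edges.*

*Proof* Choose linear coordinates in which $z_1$ takes distinct values at the vertices. The map $\zeta\mapsto(\zeta_2,\zeta_3)$ is then injective on the plane spanned by the normal cone of any edge. After changing the sign of $z_3$ if necessary, at least half of the edges have a normal vector with $\zeta_3>0$. For each such edge $F$, the sets

$$A_F=z_1(F),\qquad B_F=\{s:\ (r,s,1)\text{ is in the normal cone of }F\text{ for some }r\}$$

are closed intervals with nonempty interior.

Let $\theta\in z_1(Z)$ be a value not taken at a vertex. The vertices of the section $z_1=\theta$ are the points where edges cross this plane. By linear programming duality, the crossing point of $F$ maximizes $sz_2+z_3$ over the section if and only if $s\in B_F$. Some vertex is optimal for every $s$, and it is unique for all but finitely many $s$.

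The sets $A_F\times B_F$ therefore tile the strip $z_1(Z)\times\mathbb R$. Restricting $s$ to a large bounded interval gives a tiling of a rectangle with the same number of tiles.

The line with abscissa $\theta$ meets at most $\operatorname{sec}(Z)$ tiles. For all but finitely many $s$, no vector $(r,s,1)$ is normal to a facet. For such $s$, every $F$ with $s\in B_F$ is the full preimage of an edge of the shadow under $z\mapsto(z_1,sz_2+z_3)$. The line with ordinate $s$ thus meets at most $\operatorname{sh}(Z)$ tiles, and Lemma 1 applies. ∎

## 3 The fractional bicriteria problem: statement and bounds on the efficient path

Let $X\subset\mathbb R^n$ be a nonempty polytope on which $u=c^Tx+c_0$ and $v=d^Tx+d_0$ are positive, and let $w=a^Tx$. Raising the first criterion of [4] to the power $1/\alpha$ does not change the efficient points. We therefore consider

$$P_p:\qquad\max_{x\in X}\ \Big(\frac{u}{v^p},\ w\Big),\qquad p=\frac\beta\alpha>1 .$$

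A point is efficient if no feasible point is at least as good in both criteria and better in one. The efficient frontier is the set of criterion values of the efficient points.

**Definition 2** $N(p)$ is the least number of segments of efficient points of $P_p$ whose criterion values cover the efficient frontier. If the frontier is a single point, $N(p)=0$.

Thus $N(p)$ is a lower bound on the output of any method that generates the frontier by segments.

Let $Y$ be the image of $X$ under $x\mapsto y=(u,v,w)$, and let $E_p\subset Y$ be the image of the efficient set. Put

$$\varphi(y)=\frac u{v^p},\qquad\rho(y)=\frac vu,\qquad\sigma_p(y)=\frac{p}{\rho(y)},\qquad K=\frac{\max_Yu}{\min_Yu}\cdot\frac{\max_Yv}{\min_Yv}.$$

With each face $F$ of $Y$ we associate two intervals that do not depend on $p$:

$$I_F=\{\sigma>0:\ (1,-\sigma,\lambda)\text{ is in the normal cone of }F\text{ for some }\lambda>0\},\qquad J_F=\rho(\operatorname{ri}F).$$

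Write $I_FJ_F$ for the set of products. Let $\mathcal F$ be the set of faces on which $w$ is not constant and for which $I_F\neq\emptyset$. These faces have dimension one or two.

The parametrization of the efficient set by the level of $w$ is due to [4]. The next theorem refines it into a formula for $N(p)$.

**Theorem 2** *For every $p>1$ the following statements hold:*

*i) $E_p$ is a polygonal path, possibly a single point, along which $w$ is strictly increasing;*

*ii) a point $y\in Y$ belongs to $E_p$ if $(1,-\sigma_p(y),\lambda)$ is normal to $Y$ at $y$ for some $\lambda>0$, and every point of $E_p$ except possibly the first has this property;*

*iii) $N(p)$ is the number of maximal segments of $E_p$, and*

$$N(p)=\#\{F\in\mathcal F:\ p\in I_FJ_F\}.\tag{1}$$

*Proof* If $y,y'\in Y$ and $\varphi(y')\ge\varphi(y)$, the convexity of $t\mapsto t^p$ gives

$$u'\ge u\,(v'/v)^p\ge u+\sigma_p(y)(v'-v),\tag{2}$$

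and the first inequality is strict if $\varphi(y')>\varphi(y)$. A point dominating $y$ therefore has a larger scalar product with $(1,-\sigma_p(y),\lambda)$ for every $\lambda>0$. This proves the first half of ii).

Let $\theta_{\max}=\max_Yw$, and let $\theta_{\min}$ be the largest value of $w$ at a maximum point of $\varphi$. For $\theta\in[\theta_{\min},\theta_{\max}]$, let $y$ maximize $\varphi$ over $Y\cap\{w\ge\theta\}$. The first order conditions give $\lambda\ge0$ such that $(1,-\sigma_p(y),\lambda)$ is normal to $Y$ at $y$ and $\lambda(w-\theta)=0$. If $\lambda=0$, then $y$ maximizes $\varphi$ over $Y$ by (2), so $w\le\theta_{\min}$. Hence $w=\theta$ in all cases, and $\lambda>0$ if $\theta>\theta_{\min}$.

Two distinct maximizers would have different values of $v$, and their midpoint would be better by the strict convexity of $t^p$. So the maximizer $y(\theta)$ is unique, and $E_p=\{y(\theta):\theta_{\min}\le\theta\le\theta_{\max}\}$. This completes ii). Since $Y\cap\{w\ge\theta\}$ varies continuously with $\theta$, uniqueness also makes $y(\theta)$ continuous.

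Apart possibly from $y(\theta_{\min})$, the set $E_p\cap\operatorname{ri}F$ equals

$$E_F=\{y\in\operatorname{ri}F:\ \sigma_p(y)\in I_F\}.$$

This set is convex and $w$ is injective on it, so its dimension is at most one. This proves i).

An efficient segment of $X$ is mapped into one maximal segment of $E_p$. Conversely, every maximal segment can be lifted to $X$ by lifting its endpoints. Hence $N(p)$ counts the maximal segments. The relative interior of a segment of $Y$ lies in the relative interior of a single face. The maximal segments therefore correspond bijectively to the faces $F$ for which $E_F$ has more than one point. Such faces belong to $\mathcal F$ and satisfy $p\in I_FJ_F$.

Conversely, let $F\in\mathcal F$ and $p\in I_FJ_F$, so that $E_F\ne\emptyset$. If $\dim F=2$, the level plane of $\rho$ through a point of $E_F$ meets $\operatorname{ri}F$ in more than one point, and all these points belong to $E_F$.

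If $F$ is an edge, its normal cone is two-dimensional. The admissible pairs $(\sigma,\lambda)$ then fill a nondegenerate interval of the line $\Delta u-\sigma\Delta v+\lambda\Delta w=0$, where $\Delta$ denotes increments along $F$. Since $\Delta w\neq0$, the interval $I_F$ is nondegenerate. Either $\rho$ is constant on $F$ or $J_F$ is open, and in both cases $E_F$ has more than one point. ∎

**Remark 1** A vertex of $Y$ cannot be interior to a segment of $Y$. If $E_p$ contains $m$ vertices of $Y$, then $N(p)\ge m-1$.

**Theorem 3** *For every $p>1$ we have $N(p)\le10\cdot32^{L(Y)}$.*

*Proof* If $\dim Y=3$, the number of facets is at most two thirds of the number of edges, so the result follows from (1) and Theorem 1. Otherwise $Y$ is one of its own sections, and $N(p)\le L(Y)+1$. ∎

In logarithmic scale, the set $I_FJ_F$ is a sum of two intervals. The first is counted by shadows and the second by sections, which makes it possible to integrate (1).

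Let $\mu$ be the measure $dt/t$ on $(0,\infty)$, and let $[\rho_{\min},\rho_{\max}]=\rho(Y)$. Let $S(\sigma)$ be the number of segments of the frontier of the linear problem $\max_Y(u-\sigma v,\,w)$. For $1<p_1<p_2$ put

$$\delta=\ln\frac{p_2}{p_1},\qquad\bar N=\frac1\delta\int_{p_1}^{p_2}N\,d\mu .$$

**Theorem 4** *For all $1<p_1<p_2$,*

$$\int_{p_1/\rho_{\min}}^{p_2/\rho_{\max}}S\,d\mu\ \le\ \delta\bar N\ \le\ \int_{p_1/\rho_{\max}}^{p_2/\rho_{\min}}S\,d\mu+\sum_{F\in\mathcal F}\mu(J_F).\tag{3}$$

*The last sum is at most $2\operatorname{sec}(Y)\ln K$. In particular,*

$$\bar N\le L(Y)\Big(1+\frac{3\ln K}{\delta}\Big).$$

*Proof* For all but finitely many $\sigma$, no two-dimensional face has a normal vector $(1,-\sigma,\lambda)$. The faces $F\in\mathcal F$ with $\sigma\in I_F$ are then exactly the preimages of the efficient edges of the shadow under $y\mapsto(u-\sigma v,w)$. Their number is $S(\sigma)\le\operatorname{sh}(Y)$.

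Fix $\rho_F\in J_F$. The interval $I_FJ_F$ contains $\rho_FI_F$ and exceeds it by a set of measure at most $\mu(J_F)$. Moreover,

$$[p_1/\rho_{\min},\,p_2/\rho_{\max}]\subseteq\{\sigma:\ p_1\le\sigma\rho_F\le p_2\}\subseteq[p_1/\rho_{\max},\,p_2/\rho_{\min}].$$

Summing over $F$ and using (1) gives (3). The first inequality is trivial if its limits of integration are in reverse order.

Let $r$ be a value of $\rho$ not taken at a vertex. The faces $F\in\mathcal F$ with $r\in J_F$ meet the plane $v=ru$ in distinct vertices or edges of the section, so there are at most $2\operatorname{sec}(Y)$ of them. Integrating over $r$ and using $\rho_{\max}/\rho_{\min}\le K$ gives the remaining statements. ∎

## 4 A recursive construction

We now show that the exponential growth in Theorem 3 does occur, and with few variables. In suitable local coordinates, the condition in Theorem 2 ii) tends to a tangency condition for a family of saddle surfaces. The construction uses the many affine reflections that preserve this family.

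For $z\in\mathbb R^3$ put

$$Q(z)=z_3+\tfrac12(z_1^2-z_2^2),\qquad\nu(z)=\nabla Q(z)=(z_1,-z_2,1),\qquad e=(0,0,1).$$

An affine bijection $g$ with linear part $g'$ is called *admissible* if $Q\circ g=Q$ and $g'e=e$. It then satisfies $\nu(gz)^Tg'\xi=\nu(z)^T\xi$ for all $z$ and $\xi$.

**Definition 3** A vertex $y$ of a three-dimensional polytope $Z$ is *marked* if:

- (M1) $y$ is the unique maximizer of $\nu(y)^Tz$ over $Z$;
- (M2) at most four edges meet at $y$;
- (M3) $y-se\in\operatorname{int}Z$ for all small $s>0$.

These conditions depend only on $Z$ near $y$, and admissible maps preserve them.

Let $\Gamma$ be a triangle in the plane $z_3=-1$, contained in the strip $0<z_1<2$, with $(1,0,-1)\in\operatorname{ri}\Gamma$. Let $Z_0$ be the tetrahedron with base $\Gamma$ and apex $y_0=(1,0,0)$. The vertex $y_0$ is marked.

**Theorem 5** *For every $k\ge1$ there is a three-dimensional polytope $Z\subseteq Z_0$ such that:*

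*i) $Z$ has at least $2^k$ marked vertices;*

*ii) $\Gamma$ is a facet of $Z$, and the normal cone at each vertex outside $\Gamma$ is contained in the normal cone of $Z_0$ at $y_0$;*

*iii) $L(Z)\le90k$;*

*iv) $Z$ is an affine image of a polytope with at most $9k+3$ facets.*

*Proof* We construct polytopes $Z_t$, marked vertices $y_t$ and admissible involutions $R_t$. Put

$$G_t=\{R_1^{i_1}\circ\dots\circ R_t^{i_t}:\ i_1,\dots,i_t\in\{0,1\}\},$$

where $G_0$ consists of the identity. The following properties are maintained:

- (a) the $2^t$ points $gy_t$, $g\in G_t$, are distinct, and no five of them are coplanar;
- (b) for each $g\in G_t$, the polytopes $Z_t$ and $gZ_t$ coincide near $gy_t$.

By (b), all the points $gy_t$ are marked vertices of $Z_t$. Both properties hold for $t=0$. Assume them for $t$ and write $y=y_t$. In Steps 1–5, $g$ ranges over $G_t$.

*Step 1: neighbourhoods.* Choose a closed ball $B_t$ centred at $y$ so small that:

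- the sets $gB_t$ are disjoint, and no plane meets five of them;
- $gy$ is the only vertex of $Z_t$ in $gB_t$, and $Z_t\cap gB_t=g(Z_t\cap B_t)$;
- if $t\ge1$, then $B_t\cup R_tB_t\subset B_{t-1}$ and $\ell_t>0$ on $B_t$.

The first requirement can be met by (a) and compactness, and the second by (b). In the third, $\ell_t$ is the affine function defining $R_t$ in Step 2. The previous stage gives $\ell_t(y_t)>0$ and $y_t,R_ty_t\in\operatorname{int}B_{t-1}$, so this requirement can be met too.

The set $W_{t,g}=\{s\nu(z):\ s>0,\ z\in\operatorname{int}gB_t\}$ is an open cone containing $\nu(gy)$. For $\zeta\neq0$, the set $\{z:\zeta^T\nu(z)=0\}$ is a plane or is empty. Hence

$$\text{no two-dimensional subspace meets five of the cones }W_{t,g},\ g\in G_t.\tag{4}$$

Choose $\eta>0$ so small that $o=y-\eta e\in\operatorname{int}Z_t$ and

$$\Pi=\{z\in Z_t:\ \nu(y)^T(z-y)\ge-2\eta\}\subset\operatorname{int}B_t .$$

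Then $\Pi$ is a pyramid with apex $y$, its base has at most four vertices, and $o\in\operatorname{int}\Pi$.

*Step 2: the reflection.* The points $gy$ are vertices of a polytope, so no three are collinear. Hence only finitely many planes $\Lambda$ contain three of them. If such a plane contains $gy$, it is not orthogonal to $\nu(gy)$, by (M1).

We can therefore choose $\xi$ with

$$\nu(y)^T\xi=0,\qquad\xi_1^2-\xi_2^2=1,$$

such that $g'\xi$ is not parallel to $\Lambda$ whenever $\Lambda$ is one of these planes and $gy\in\Lambda$. Indeed, $g'\xi$ is orthogonal to $\nu(gy)$, so each pair $(\Lambda,g)$ excludes only one direction.

Put $\ell(z)=\nu(z)^T\xi$ and $Rz=z-2\ell(z)\xi$. We have $\ell(o)=0$ and

$$\ell(z+s\xi)=\ell(z)+s,\qquad\ell(z+se)=\ell(z),\qquad Q(z+s\xi)=Q(z)+s\ell(z)+s^2/2 .$$

Thus $R$ is an admissible involution that fixes $o$ and preserves the function $\nu(y)^Tz$. Set $R_{t+1}=R$ and $\ell_{t+1}=\ell$.

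*Step 3: two marked vertices in place of one.* In the plane $\nu(y)^T(z-o)=0$, take a small triangle $T\subset\operatorname{int}\Pi$ with $RT=T$, $o\in\operatorname{ri}T$ and $|\ell|\le1$ on $T$. Let $D$ be the convex hull of $T$ and the base of $\Pi$, so that $T$ is a facet of $D$. For $\varepsilon>0$ put

$$y^\pm=o+\varepsilon(e\pm\xi),\qquad\Pi'=\operatorname{conv}(D\cup\{y^+,y^-\}).$$

Note that $\ell(y^+)=\varepsilon$ and $Ry^+=y^-$.

For small $\varepsilon$, the points $y^\pm$ lie in $\operatorname{int}\Pi$ and strictly satisfy all the facet inequalities of $D$ except that of $T$. So $\Pi'\subset\Pi$, and $\Pi'$ meets the plane of $T$ exactly in $T$. The part of $\Pi'$ on or above this plane is the $R$-invariant polytope $\operatorname{conv}(T\cup\{y^+,y^-\})$. It has five vertices, which gives (M2) at $y^+$.

The function

$$\nu(y^+)^T(z-o)=\nu(y)^T(z-o)+\varepsilon\ell(z)$$

equals $\varepsilon\pm\varepsilon^2$ at $y^\pm$ and is at most $\varepsilon$ on $T$. This gives (M1). Finally, $y^+-\varepsilon e\in\operatorname{ri}T$ for small $\varepsilon$, and the points just below it are interior to $D$. This gives (M3).

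*Step 4: the new polytope.* Define $Z_{t+1}$ by replacing each $g\Pi$ in $Z_t$ with $g\Pi'$, and set $y_{t+1}=y^+$.

The half-space that cuts $g\Pi$ from $gZ_t$ also cuts exactly $g\Pi$ from $Z_t$. Indeed, its intersection with $Z_t$ is connected and meets $gB_t$ in $g\Pi\subset\operatorname{int}gB_t$. Since $g\Pi'$ is a convex subset of $g\Pi$ containing its base, each single replacement yields a convex polytope. The set $Z_{t+1}$ is the intersection of these polytopes. Property (b) for $t+1$ follows from the $R$-invariance in Step 3.

We also have:

- (c) the normal cone of $Z_{t+1}$ at any point of $g\Pi'$ is contained in the normal cone of $Z_t$ at $gy$.

To see this, take a linear function that is not maximized over $Z_t$ at $gy$. Its maximum over $g\Pi$ is attained at a base vertex and exceeds its value at $gy$. The points just beyond that base vertex, on the same edge of $Z_t$, belong to $Z_{t+1}$ and have still larger values.

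*Step 5: the choice of $\varepsilon$.* We claim that for small $\varepsilon$, property (a) holds for $t+1$, together with:

- (d) the normal cones of $Z_{t+1}$ at $gy^+$ and $gy^-$ are contained in $W_{t,g}\cup\{0\}$.

Up to a common translation, the points $gy^\pm$ are $gy\pm\varepsilon g'\xi$. Suppose that five of them are coplanar along a sequence $\varepsilon\to0$. Passing to a subsequence, we may assume that their labels are fixed and that the planes converge to a plane $\Lambda$.

The plane $\Lambda$ contains $gy$ for each $g$ that occurs. At least three maps $g$ occur, and at most four by (a). Some $g$ therefore occurs with both signs, so $g'\xi$ is parallel to $\Lambda$. This contradicts Step 2.

As $\varepsilon\to0$, any limit of unit normals of $g\Pi'$ at $gy^\pm$ is a normal of $gD$ at $go\in\operatorname{ri}gT$. It is thus a positive multiple of $\nu(gy)$. Since $W_{t,g}$ is open, (d) follows.

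This completes the induction. We take $Z=Z_k$, which satisfies i).

*Step 6: shadows.* Let $V_t$ be the set of vertices of $Z_{t+1}$ in $B_t$ other than $y^\pm$. They are vertices of $T$ or of the base of $\Pi$, so $|V_t|\le7$. The vertices of $Z$ are those of $\Gamma$, the points of $G_tV_t$ for $0\le t<k$, and the points of $G_ky_k$. Later stages do not change the polytope near a point of $G_tV_t$. Statement ii) follows by repeated use of (c).

Apart from the at most ten vertices in $\Gamma\cup V_0$, the vertices fall into groups indexed by $t<k$ and $g\in G_t$. The group is $gV_{t+1}\cup gR_{t+1}V_{t+1}$ if $t<k-1$, and $\{gy_k,gR_ky_k\}$ if $t=k-1$. Each group has at most 14 elements. By (c) and (d), their normal cones lie in $W_{t,g}\cup\{0\}$.

The linear functions on a given shadow form a two-dimensional subspace. Each vertex of the shadow is the image of a vertex of $Z$ with a nonzero normal in that subspace. By (4), $\operatorname{sh}(Z)\le10+56k$.

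*Step 7: sections.* An edge of $Z_{t+1}$ that is not contained in some $g\Pi$ has a relative interior point near which $Z_{t+1}=Z_t$. It is therefore part of an edge of $Z_t$. The edges contained in a given $g\Pi$ form a planar graph with at most nine vertices, so there are at most 21 of them.

Each edge of $Z$ thus lies in an edge of $Z_0$ or in an edge created inside some $gB_t$, and distinct edges lie in distinct ones. For each $t$, a plane meets at most four of the sets $gB_t$. Hence it meets at most $6+84k$ edges of $Z$, and $\operatorname{sec}(Z)\le6+84k$. This proves iii).

*Step 8: a short description.* Put $H_k=\{y_k\}$ and

$$H_t=\operatorname{conv}(V_t\cup H_{t+1}\cup R_{t+1}H_{t+1}),\qquad t=k-1,\dots,0 .$$

By the list of vertices in Step 6, $Z=\operatorname{conv}(\Gamma\cup H_0)$. By Step 1, $H_t\subset B_t$ and $\ell_{t+1}>0$ on $H_{t+1}$ for every $t<k$.

If $\ell>0$ on a polytope $H$ and $Rz=z-2\ell(z)\xi$, then

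$$\operatorname{conv}(H\cup RH)=\{z-2s\xi:\ z\in H,\ 0\le s\le\ell(z)\}.$$

Indeed, the right-hand side is convex and is the union of the segments $[z,Rz]$. This is the reflection relation of [7], and it costs two additional inequalities. Adding a point to a convex hull costs one more facet: take a pyramid over the describing polytope and map its apex to that point. The total is at most $(2+7)k+3$. ∎

Theorems 1 and 5 settle the joint version of the shadow and section problems.

**Corollary 1** *The least value of $L(Z)$ over three-dimensional polytopes with at least $m$ vertices is $\Theta(\log m)$. This order is attained by affine images of polytopes with $O(\log m)$ facets.*

It remains to turn marked vertices into efficient points.

**Theorem 6** *Let $p>1$, $\gamma>0$ and $k\ge1$. There are a polytope $X=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ with $n\le9k+3$ and real data $a,c,d,c_0,d_0$, with $u,v>0$ on $X$, such that:*

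*i) $L(Y)\le90k$ and $K\le1+\gamma$;*

*ii) $N(p)\ge2^k-1$;*

*iii) $N(q)\le2$ for every $q>1$ with $|q-p|\ge\gamma$.*

*Proof* Let $Z$ be as in Theorem 5. Using the slacks of the describing polytope as variables, we write $Z$ as an affine image of a polytope $X$ of the stated form. For small $\omega>0$ put

$$u=1+p\omega z_2+p(p-1)\omega^2z_3,\qquad v=1+\omega z_2,\qquad w=z_1 .$$

These are affine functions of $x$, and the constant term of $w$ can be dropped without effect. The polytope $Y$ is affinely isomorphic to $Z$, and $u,v\to1$ uniformly as $\omega\to0$. This gives i).

In the coordinates $z$, the gradient of $u-\sigma v+\lambda w$ is

$$\zeta=\big(\lambda,\ (p-\sigma)\omega,\ p(p-1)\omega^2\big).$$

Let $z$ be a marked vertex. There we have $\sigma_p=p+p(p-1)\omega z_2+O(\omega^2)$. Take $\sigma=\sigma_p$ and $\lambda=p(p-1)\omega^2z_1$, which is positive because $Z\subseteq Z_0$. Then

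$$\zeta=p(p-1)\omega^2\big(\nu(z)+O(\omega)\big).$$

By (M1), $\nu(z)$ is interior to the normal cone at $z$. For small $\omega$, Theorem 2 ii) therefore shows that all the marked vertices are efficient, and ii) follows from Remark 1.

Now consider exponents $q$ with $|q-p|\ge\gamma$. For small $\omega$, independently of $q$, we have $|\sigma_q-p|\ge\gamma/2$ on $Y$. With $\sigma=\sigma_q$ this gives

$$\zeta_3>0,\qquad\frac{|\zeta_2|}{\zeta_3}\ge\frac{\gamma}{2p(p-1)\omega}.$$

By (M3), the ratio $|\zeta_2|/\zeta_3$ is bounded on the nonzero normals of $Z_0$ at $y_0$. For small $\omega$, Theorem 5 ii) then shows that $\zeta$ is maximized only at points of $\Gamma$. Since $\zeta_3>0$, these points lie on the relative boundary of $\Gamma$.

By Theorem 2, $E_q$ is a single point or a path on the boundary of a triangle along which $w$ is strictly increasing. Such a path has at most two segments. ∎

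**Remark 2** Theorem 5 also has a purely linear consequence. The two-parameter program $\max_Z(s_1z_1+s_2z_2+z_3)$ can be written with $9k+3$ inequalities and has at least $2^k$ critical regions. Yet its value function has at most $90k$ breakpoints on every line of the parameter plane.

## 5 Box constraints and a numerical example

In this section $X=[0,1]^n$. The function $u-\sigma v+\lambda w$ is maximized by taking $x_l=1$, $x_l=0$ or $x_l$ free, according as $c_l-\sigma d_l+\lambda a_l$ is positive, negative or zero.

Call a face of $Y$ *upper* if it has a normal vector $(1,-\sigma,\lambda)$ with $(\sigma,\lambda)\in\mathbb R^2$. The equations $c_l-\sigma d_l+\lambda a_l=0$ define an arrangement of at most $n$ lines in the plane $(\sigma,\lambda)$. Its edges correspond to the upper edges of $Y$, and its vertices to the upper two-dimensional faces.

**Theorem 7** *If $X=[0,1]^n$ and $p>1$, then*

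$$N(p)\le\frac{n(3n-1)}2 .$$

*For every $n\ge2$, $p>1$ and $\gamma>0$, equality holds for suitable data with $K\le1+\gamma$.*

*Proof* The arrangement has at most $n^2$ edges and $\binom n2$ vertices, so the inequality follows from (1).

To attain it, take $c_l=-2^{-l}$, $d_0=1$ and $c_0\ge2$ with $c_0/(c_0-1)<1+\gamma$. Put

$$\tau=p\,2^{-n-2},\qquad s_i=p\,(c_0-1+2^{-i})+2\tau\quad(0\le i\le n).$$

Then $s_{i-1}-s_i\ge4\tau$. For small $\varepsilon>0$ define the affine functions

$$\lambda_l(\sigma)=1+\sum_{h=l}^n\varepsilon^h(\sigma-s_h),\qquad1\le l\le n+1,$$

so that $\lambda_{n+1}=1$. For $l\le n$ set $a_l=-c_l/\lambda_l(0)>0$ and $d_l=a_l\lambda_l'$, where $\lambda'_l$ is the slope. Then

$$c_l-\sigma d_l+\lambda a_l=a_l\big(\lambda-\lambda_l(\sigma)\big).$$

As $\varepsilon\to0$ we have $v\to1$ uniformly, so $K\le1+\gamma$ for small $\varepsilon$.

We have $\lambda_l-\lambda_{l+1}=\varepsilon^l(\sigma-s_l)$, and $\lambda_l-1=\varepsilon^l(\sigma-s_l)+O(\varepsilon^{l+1})$ for bounded $\sigma$. For small $\varepsilon$ this gives

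$$\sigma>s_l\ \Rightarrow\ \lambda_l(\sigma)>\lambda_{l+1}(\sigma),\qquad\qquad0<\sigma\le s_l-\tau\ \Rightarrow\ \lambda_l(\sigma)<1 .\tag{5}$$

Let $X_i$ be the face $x_1=\dots=x_{i-1}=1$, $x_i=0$. On $X_i$ we have $s_i+2\tau\le pu\le s_{i-1}-2\tau$, while $pu=s_n-2\tau$ at $(1,\dots,1)$. Hence, for small $\varepsilon$,

$$s_i+\tau<\sigma_p<s_{i-1}-\tau\ \text{ on }X_i,\qquad\sigma_p<s_n-\tau\ \text{ at }(1,\dots,1).\tag{6}$$

Consider the following faces of the box, in which every coordinate not mentioned equals 1:

- the edges $A_{ij}$, $i<j$, where $x_j$ is free and $x_l=0$ for $i\le l<j$;
- the edges $B_{ij}$, $i\le j$, where $x_i$ is free and $x_l=0$ for $i<l\le j$;
- the squares $C_{ij}$, $i<j$, where $x_i,x_j$ are free and $x_l=0$ for $i<l<j$.

They are distinct, and their number is $n^2+\binom n2=n(3n-1)/2$. We show that each is the full set of maximizers of $u-\sigma v+\lambda w$, for some $\lambda>0$ and some value $\sigma$ taken by $\sigma_p$ on its relative interior. Since all $a_l$ are positive, their images are then distinct faces counted in (1).

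The edge $A_{ij}$ lies in $X_i$. At any of its points, (5) and (6) give $\lambda_i>\dots>\lambda_n>1>\lambda_l$ for all $l<i$. So $\lambda=\lambda_j$ has the required property.

The edge $B_{ij}$ joins a point of $X_i$ to a point of $X_{i+1}$ or to $(1,\dots,1)$. By (6), $\sigma_p$ takes every value of $U_i=[s_i-\tau,s_i+\tau]$ on its relative interior. The same holds for $C_{ij}$, which contains $B_{ij}$.

On $U_i$, (5) gives $\lambda_{i+1}>\dots>\lambda_{n+1}=1>\lambda_l$ for all $l<i$. It also gives $\lambda_i<1$ at the left endpoint and $\lambda_i>\lambda_{i+1}$ at the right endpoint. We take $\lambda=\lambda_i(\sigma)$, where $\sigma\in U_i$ is:

- the right endpoint, for $B_{ii}$;
- a solution of $\lambda_i=(\lambda_j+\lambda_{j+1})/2$, for $B_{ij}$ with $j>i$;
- a solution of $\lambda_i=\lambda_j$, for $C_{ij}$.

These solutions exist by continuity. In each case $\lambda>1$, and the signs of $\lambda-\lambda_l(\sigma)$ define the required face. ∎

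For the mean over the exponent, boxes admit a bound that is linear in $n$. Together with Theorem 7, it is sharp up to an absolute constant in all the parameters.

**Theorem 8** *Let $X=[0,1]^n$ with $n\ge2$, and let $1<p_1<p_2$ and $\delta=\ln(p_2/p_1)$. Then:*

*i) $\bar N\le n\,(1+9\ln K/\delta)$;*

*ii) for every $K_0>1$ there are data with $K\le K_0$ such that*

$$N(p)\ge\frac n6\min\Big\{n,\ 1+\frac{\ln K_0}\delta\Big\}\qquad\text{for all }p\in[p_1,p_2].$$

*Proof* i) The edges of a shadow of the box have at most $n$ directions, so $S(\sigma)\le n$. By (3), it suffices to show that $\sum_{F\in\mathcal F}\mu(J_F)\le8n\ln K$.

For a two-dimensional face, $\mu(J_F)$ is at most half the sum of the corresponding values for its edges. Each edge lies in at most two such faces. It is therefore enough to bound the sum over the upper edges by $4n\ln K$. For an edge we have $\mu(J_F)\le|\Delta\ln u|+|\Delta\ln v|$.

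All the edges of the arrangement can be crossed by at most $2n$ lines that avoid its vertices. If there is no vertex, one transversal suffices. Otherwise take two close parallels to each line, one on either side. Every edge has an endpoint on another line and is crossed by one of the parallels to that line.

Along each of these crossing lines, every coefficient $c_l-\sigma d_l+\lambda a_l$ changes sign at most once. The upper edges are thus covered by the images of at most $2n$ polygonal paths in the box along which every coordinate is monotone.

Let $x^*$ be a vertex of the box at which $v$ takes its minimum $v_*$, so that $v=v_*+\sum_l|d_l|\,|x_l-x^*_l|$. Along one of these paths we can write $v=v_*+v_1+v_2$, where $v_1\ge0$ is nondecreasing and $v_2\ge0$ is nonincreasing. Then

$$\frac{|dv|}{v}\le\frac{|dv_1|}{v_*+v_1}+\frac{|dv_2|}{v_*+v_2},$$

so the total variation of $\ln v$ is at most $2\ln(\max v/\min v)$. The same argument applies to $u$. Each path therefore contributes at most $2\ln K$, as required.

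ii) Put $r=p_2/p_1$, $p_0=\sqrt{p_1p_2}$ and $m=\min\{\lfloor n/2\rfloor,\ \lceil\ln K_0/(2\delta)\rceil-1\}$, so that $r^{2m}<K_0$. Fix numbers $r^{-1/2}<t_{m+1}<\dots<t_n<1$. Let $c_0=d_0=1$ and

$$\begin{aligned}&c_j=0,&&d_j=r^{2j}-r^{2j-2},&&a_j=p_0\,d_j\,r^{1-2j}&&(j\le m),\\&c_j=-\varepsilon,&&d_j=0,&&a_j=\varepsilon/t_j&&(j>m).\end{aligned}$$

For small $\varepsilon>0$ we have $r^{-1/2}<u\le1$ and $K\le K_0$.

For $0\le i\le m\le l\le n$, consider the vertex with $x_j=1$ exactly when $j\le i$ or $m<j\le l$. There $v=r^{2i}$. With $\sigma=\sigma_p$, the coefficient of $x_j$ is positive exactly when $\lambda$ exceeds a threshold. This threshold is $(p/p_0)\,u\,r^{2(j-i)-1}$ for $j\le m$, and $t_j$ for $j>m$.

For $p\in[p_1,p_2]$, the threshold is at most $r^{-1/2}$ if $j\le i$, and is larger than 1 if $i<j\le m$. A suitable $\lambda\in(r^{-1/2},1)$ therefore makes this vertex the unique maximizer. Hence $E_p$ contains $(m+1)(n-m+1)$ vertices of $Y$, and Remark 1 gives $N(p)\ge(m+1)n/2$. Finally, $m+1\ge\frac13\min\{n,\,1+\ln K_0/\delta\}$. ∎

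**Example 1** Consider the problem

$$\max_{x\in[0,1]^3}\ \left(\frac{14-6x_2-x_3}{(1+8x_1+x_2)^2},\ \ 32x_1+8x_2+x_3\right).$$

The coefficients of $x_1,x_2,x_3$ in $u-\sigma v+\lambda w$ vanish at $\lambda_1=\sigma/4$, $\lambda_2=(\sigma+6)/8$ and $\lambda_3=1$. The efficient set is the polygonal path through the following points, in this order.

| $x$ | $\sigma_2=2u/v$ | $\lambda$ on the next segment |
|---|---|---|
| $(0,0,0)$ | $28$ | $\lambda_3$ |
| $(0,0,1)$ | $26$ | $\lambda_2$ |
| $(0,1,1)$ | $7$ | $\lambda_1$ |
| $(1/24,1,1)$ | $6$ | $\lambda_1=\lambda_2$ |
| $(5/12,0,1)$ | $6$ | $\lambda_1$ |
| $(11/16,0,1)$ | $4$ | $\lambda_1=\lambda_3$ |
| $(3/4,0,0)$ | $4$ | $\lambda_1$ |
| $(1,0,0)$ | $28/9$ | $\lambda_3$ |
| $(1,0,1)$ | $26/9$ | $\lambda_2$ |
| $(1,4/7,1)$ | $2$ | $\lambda_2=\lambda_3$ |
| $(1,5/7,0)$ | $2$ | $\lambda_2$ |
| $(1,1,0)$ | $8/5$ | $\lambda_3$ |
| $(1,1,1)$ | $7/5$ | |

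The last column certifies efficiency through Theorem 2 ii). The path has 12 segments, the largest number possible for $n=3$.

## 6 Conclusions

The exponent of the fractional criterion can by itself make the efficient path exponentially long, even when all the linear bicriteria problems built on the same data have short frontiers. The worst case is $2^{\Theta(L)}$. When $K$ is bounded, Theorem 4 confines such long paths to an exponentially small part of any fixed interval of exponents. For boxes, the worst case is known exactly and the largest mean up to a constant factor.

Two questions remain open. The first is the best base of the exponential in Theorem 3. The second is whether the examples of Theorem 6 can be given rational data whose encoding length is polynomial in $k$.
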